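# Range-Limited Rigid Network Design on Evenly Spread Nodes: A Dichotomy Between the Plane and Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the choice of distance measurements when nodes have a limited range and the edge budget is the least that rigidity allows. The $n$ nodes are evenly spread over the cells of a cube, and the range is a sufficiently large constant number of cells. In the plane, with the perimeter nodes as anchors, we construct a minimally rigid network whose Gramian matches the density-normalized Gramian of all available measurements up to a constant factor in the semidefinite order. The factor is independent of the size and density of the deployment. This one network is within a constant of optimal, among networks with $O(n)$ edges, for the mean squared error, smallest eigenvalue, normalized determinant and trace. In dimension three and higher no such semidefinite approximation exists: at bounded density, a constant factor requires a linear number of surplus edges or anchors. Without anchors, large minimally rigid networks fail in the plane as well. The lower bounds assume no periodicity and allow edge weights.

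**Index Terms**—Network design, rigidity, sensor network localization, spectral sparsification, homogenization

## 1 Introduction

Distance-based localization and formation control need a rigid network, which in $\mathbb R^d$ takes about $d$ edges per node. A node can usually measure its distance to many more neighbors than that, at a cost in energy and bandwidth. A basic design question is whether the additional measurements are needed for accuracy. In a large network of short edges, errors travel over many hops, and a network without redundancy has no independent measurements with which to correct them.

Shames and Summers [1] formulated edge selection as the optimization of a *rigidity Gramian*. Their method builds a minimally rigid network and then adds edges, and they treat the choice of anchors separately. For the minimally rigid stage they obtain a guarantee only for the trace, which favors the longest edges. Guarantees for the criteria that measure estimation error, and the interaction with communication cost, are left open.

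General selection methods deteriorate near the minimal budget. With $N$ unknowns, $(1+\epsilon)N$ reweighted rows approximate any Gramian with condition number $O(\epsilon^{-2})$ [2]. With exactly $N$ rows, a constant factor is known for the normalized determinant, but the best known factors are $N$ for the trace of the inverse and $O(N^2)$ for the smallest eigenvalue [3], [4]. Rigidity expanders [5] use surplus edges and freely chosen positions. The noise-stable networks of [6] use some long edges, and the analysis of random deployments in [7] uses every pair within range.

The closest earlier work is in mechanics. Guest and Hutchinson [8] showed that *periodic* frameworks with $d$ bars per node and no excess self-stress resist at most $d$ independent macroscopic strains; see also [9]. Some planar lattices of this kind nevertheless have no bulk zero modes other than translations, and are governed by Cauchy–Riemann equations [10]. For aperiodic networks, soft modes have been predicted by heuristic arguments [11], and loss of stiffness has been seen in simulations [12]. In the continuum, Chipot [13] and Cassese [14] studied how many *constant* linear combinations of strains suffice for Korn's inequality, and found that $d$ suffice for $d=2$ but not for $d=3$.

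In this paper we determine, for evenly spread nodes with either perimeter anchors or none, when a minimally rigid range-limited network can reproduce the Gramian of all available measurements up to a constant factor and a normalization by density.

- In the plane with perimeter anchors it can, at every size and density (Theorem 1). This gives a constant-factor solution of the corresponding design problem for four criteria at once (Corollary 1).
- For $d\ge3$ and bounded density it cannot, even with $o(n)$ surplus edges, $o(n)$ arbitrary anchors and edge weights (Theorem 2).
- Without anchors it cannot in any dimension $d\ge2$, once the deployment is large (Theorem 3).

The construction couples many copies of a known lattice through an expander without creating a redundant edge. The lower bounds extend the Guest–Hutchinson rank bound to aperiodic networks that satisfy such a Gramian comparison, and then apply Hopf's theorem on commutative division algebras [15].

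Section 2 gives the background and the model. Section 3 treats the planar construction, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Rigidity and Gramians

Let $\mathcal V$ be a set of $n$ nodes with positions $p_i\in\mathbb R^d$. A *field* $u$ assigns a vector $u_i\in\mathbb R^d$ to each node. The rigidity matrix of an edge set $\mathcal E$ maps $u$ to the numbers $\langle p_i-p_j,u_i-u_j\rangle$, $ij\in\mathcal E$. The rigidity Gramian is the quadratic form

$$X_{\mathcal E}(u)=\sum_{ij\in\mathcal E}w_{ij}\langle p_i-p_j,u_i-u_j\rangle^2 .$$

Here $w_{ij}=1$ unless the network is called *weighted*, in which case the $w_{ij}>0$ are arbitrary. The form vanishes on the *rigid motions* $\rho_i=Sp_i+b$ with $S$ skew.

A *self-stress* is a linear dependence among the rows of the rigidity matrix. An edge set is *independent* if it has no nonzero self-stress at generic positions. It suffices to verify this at one choice of positions, and coincident points are allowed. The independent sets form a matroid whose bases, the *minimally rigid graphs*, have $dn-\binom{d+1}2$ edges. At generic positions, as assumed in [1], these are the minimally rigid networks. In the plane, independence can be tested in polynomial time and is preserved by adding a new node with two edges [16].

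For a set $\mathcal A$ of anchors, let $U_{\mathcal A}$ be the space of fields vanishing on $\mathcal A$. The *reduced Gramian* is the restriction of $X_{\mathcal E}$ to $U_{\mathcal A}$. Under independent errors of equal variance in the squared distances, its inverse is proportional to the covariance of the linearized position estimates. Its eigenvalues also give the local convergence rates of gradient formation control with the anchors held still.

### 2.2 Range-Limited Deployments

A *cell* is a cube $z+[0,1)^d$ with $z\in\mathbb Z^d$.

**Assumption 1.** *The nodes lie in $Q=[0,L)^d$, with $L$ an integer. Every cell of $Q$ contains between $\Delta$ and $\beta\Delta$ nodes, where $\Delta\ge1$ is an integer. The range $r$ satisfies $r_0\le r\le L$, where $r_0$ is a sufficiently large constant depending only on $d$.*

This assumption is in force throughout. Constants $c,C>0$ depend only on $d$, $\beta$ and an upper bound on $r$. **They never depend on $L$ or $\Delta$.** For example, take independent uniform points in a unit cube, with any range between a large multiple of $(\log n/n)^{1/d}$ and $1$. By Chernoff's bound, after rescaling they satisfy Assumption 1 with high probability, with $\beta=3$ and $r\le2r_0$.

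Let $\mathcal E_r$ be the set of all pairs at distance at most $r$. The *perimeter* $\partial\mathcal V$ consists of the nodes within distance $r$ of $\partial Q$, a fraction $O(1/L)$ of all nodes. Since $\mathcal E_r$ has degrees of order $\Delta$, the natural benchmark for a sparse network is $X_{\mathcal E_r}/\Delta$.

**Definition 1.** *A network $\mathcal E\subseteq\mathcal E_r$, possibly weighted, is $K$-efficient for $\mathcal A$ if*

$$K^{-1}X_{\mathcal E_r}(u)/\Delta\le X_{\mathcal E}(u)\le K X_{\mathcal E_r}(u)/\Delta\qquad\text{for all }u\in U_{\mathcal A}. \tag{1}$$

We compare Gramians with the form

$$D(u)=\Delta^{-1}\sum_{ij\in\mathcal E_r}|u_i-u_j|^2 .$$

Clearly $X_{\mathcal E_r}/\Delta\le r^2D$. Let $\bar u_z$ be the mean of $u$ over cell $z$, let $z(i)$ be the cell of node $i$, and write $z\sim z'$ for grid neighbors. Nodes in equal or neighboring cells are within range, so the variance identity and Jensen's inequality give

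$$\sum_i|u_i-\bar u_{z(i)}|^2+\Delta\sum_{z\sim z'}|\bar u_z-\bar u_{z'}|^2\le D(u). \tag{2}$$

Conversely, let $\mathcal E\subseteq\mathcal E_r$ have maximum degree $k$. Join the cells of the two ends of each edge by a shortest grid path. Each grid edge is used at most $Ck\Delta$ times, so $\sum_{ij\in\mathcal E}|u_i-u_j|^2$ is at most $Ck$ times the left side of (2). We call this argument *chaining*. It works equally with arbitrary reference values in place of $\bar u_z$, and on any grid of constant mesh. In particular,

$$X_{\mathcal E}(u)\le Ck\,D(u). \tag{3}$$

The following discrete Korn inequality is proved in the Appendix.

**Lemma 1.** *For every field $u$ there is a rigid motion $\rho$ with $D(u-\rho)\le CX_{\mathcal E_r}(u)/\Delta$. If $u\in U_{\partial\mathcal V}$, one can take $\rho=0$.*

By (3) and Lemma 1, every unweighted network of bounded degree satisfies the upper bound in (1). The substance of efficiency is the lower bound, which controls the error variance of every linear function of the positions.

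## 3 Rigid Network Construction in the Plane

### 3.1 Motivating Example

**Example 1.** Place one node at each integer point of a large square $Q$, anchor the perimeter, and measure the horizontal and vertical unit distances. This uses about two edges per node. The reduced Gramian is a direct sum of Dirichlet Laplacians of paths, so the mean squared error per node has order $L$. Corollary 1 below achieves order $\log L$ on the same nodes, also with two edges per node. Measuring all of $\mathcal E_r$ does not improve that order.

### 3.2 Problem Statement

**Problem 1.** *Given the positions and the anchors, find a minimally rigid graph $\mathcal E\subseteq\mathcal E_r$ that is $K$-efficient, with $K$ independent of $L$ and $\Delta$.*

**Theorem 1.** *Let $d=2$ and let Assumption 1 hold. One can construct in polynomial time a minimally rigid graph $\mathcal E\subseteq\mathcal E_r$ on $\mathcal V$, of maximum degree at most $C$, such that*

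$$D(u)\le CX_{\mathcal E}(u)\qquad\text{for all }u\in U_{\partial\mathcal V}. \tag{4}$$

*Consequently, for every $\mathcal A\supseteq\partial\mathcal V$, the network $\mathcal E$ is $C$-efficient, and $X_{\mathcal E'}\le CkX_{\mathcal E}$ on $U_{\mathcal A}$ for every $\mathcal E'\subseteq\mathcal E_r$ of maximum degree $k$.*

The construction has two stages. The first builds an infinite model network whose nodes sit at sites of $\mathbb Z^2$, with many nodes per site. The second transfers the model to the given positions.

### 3.3 The First Stage: A Model Network

All constants in this subsection are absolute. Put $\Lambda=(2\mathbb Z)^2$ and $\Lambda'=\Lambda+(1,1)$. For $y\in\mathbb R^2$, let $[y]$ be the point of $\Lambda$ with $y\in[y]+[0,2)^2$.

Join each $y\in\Lambda'$ to the four points $y+v\in\Lambda$, where $v\in\{(\pm1,1),(\pm1,3)\}$. This is a double-arrowhead lattice [17]. For fields $a$ on $\Lambda$ and $b$ on $\Lambda'$, its rigidity operator $R_0$ has entries $\langle v,a(y+v)-b(y)\rangle$.

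**Lemma 2.** *The operator $R_0^\top$ is injective on $\ell^2$, and for finitely supported $a,b$,*

$$\sum_{x\sim x'}|a(x)-a(x')|^2+\sum_{y\in\Lambda'}|b(y)-a([y])|^2\le C\|R_0(a,b)\|^2,$$

*where $x\sim x'$ runs over neighbors in $\Lambda$.*

**Proof.** Take Fourier transforms, with $q\in[-\pi/2,\pi/2]^2$ and $t_j=e^{\mathrm ijq_2}$. The row $v=(\pm1,j)$ becomes

$$F_j^\pm=t_je^{\pm \mathrm iq_1}(\pm\hat a_1+j\hat a_2)\mp\hat b_1-j\hat b_2 .$$

Put $E_j=(F_j^++F_j^-)/2$ and $O_j=(F_j^+-F_j^-)/2$. Then $\hat b$ cancels from

$$\begin{pmatrix}O_3-O_1\\E_3/3-E_1\end{pmatrix}=\begin{pmatrix}(t_3-t_1)\cos q_1&\mathrm i(3t_3-t_1)\sin q_1\\ \mathrm i(t_3/3-t_1)\sin q_1&(t_3-t_1)\cos q_1\end{pmatrix}\hat a .$$

The entries of this matrix are $O(|q|)$, and its determinant is

$$-4e^{4\mathrm iq_2}\left(\sin^2q_2+\tfrac13\sin^2q_1\right).$$

Hence $|q||\hat a|\le C|F|$, and Parseval's identity bounds the first sum. The two rows $v=(\pm1,1)$ then bound the second. The $4\times4$ symbol is invertible for $q\ne0$, which gives the injectivity. □

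One copy of this lattice has only a fraction $1/\Delta$ of the stiffness we need. We therefore use $m=\lceil\sqrt\Delta\rceil^2$ copies, so that $\Delta\le m\le4\Delta$. Extra edges tying the copies together would be redundant. Instead, we attach one end of each existing edge to an average of copies.

For every perfect square $m$, the Margulis–Gabber–Galil graph gives an explicit symmetric $m\times m$ matrix $W_1$ that is an average of eight permutation matrices and has norm at most $5\sqrt2/8$ on $\mathbf 1^\perp$ [18, Thm. 8.2]. Then $W=W_1^{16}$ has norm at most $1/6$ on $\mathbf 1^\perp$. For fields $a_l,b_l$, $1\le l\le m$, let $R_W$ have the entries

$$\begin{aligned}&\langle v,(Wa)_l(y+v)-b_l(y)\rangle,&&v=(\pm1,1),\\&\langle v,a_l(y+v)-(Wb)_l(y)\rangle,&&v=(\pm1,3).\end{aligned} \tag{5}$$

The nodes carrying the values $a_l(x)$ and $b_l(y)$ are called *primary*. Let $\bar a$ be the mean of the $a_l$. For a field $u$ on any set of nodes that includes the primary ones, with node $i$ at site $x_i$, define

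$$\|u\|_*^2=m\sum_{x\sim x'}|\bar a(x)-\bar a(x')|^2+\sum_i|u_i-\bar a([x_i])|^2 . \tag{6}$$

**Lemma 3.** *The operator $R_W^\top$ is injective on $\ell^2$, and $\|(a,b)\|_*\le C\|R_W(a,b)\|$ for finitely supported $a,b$.*

**Proof.** The operator respects the orthogonal decomposition into sequences constant in $l$ and sequences of mean zero in $l$. On the first part it acts as $R_0$, and Lemma 2 applies.

On the second part, write $R_W=J+J'$, where $J'$ collects the terms of (5) containing $W$. Up to a reindexing of rows, $J$ is block diagonal with one $2\times2$ block per primary node. The blocks have rows $-(\pm1,1)$ or $(\pm1,3)$, so $\|J^{-1}\|\le1/\sqrt2$. Also $\|J'\|\le\sqrt{18}/6=1/\sqrt2$. Thus $R_W$ is boundedly invertible on this part. Adding the two estimates proves the lemma. □

It remains to realize the averages in (5) by distance constraints. The use of linkages to do arithmetic goes back to Kempe [19]. Here we need only vertex additions.

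Let $i,i'$ be nodes at a site $x\in\Lambda\cup\Lambda'$, and let $\theta\ne\theta'$ belong to $\{e_1,e_2,e_1+e_2,e_1-e_2\}$. Add three *auxiliary* nodes:

1. a node at $x+\theta$, joined to $i$ and to a primary node at $x+(2,4)$;
2. a node at $x+\theta'$, joined to $i'$ and to a primary node at $x+(2,4)$;
3. a node at $x$, joined to these two.

Each new node enters with two nonparallel edges. If the six new rows vanish on a field $u$, the value $z$ at the third node is determined by

$$\langle\theta,z\rangle=\langle\theta,u_i\rangle,\qquad\langle\theta',z\rangle=\langle\theta',u_{i'}\rangle .$$

Write $z=\operatorname{mix}(u_i,\theta;u_{i'},\theta')$. Five such operations average two vectors $f,g\in\mathbb R^2$. Two of them produce $(g_1,f_2)$ and $(f_1,g_2)$. Two more produce

$$z=\operatorname{mix}(f,e_1+e_2;(g_1,f_2),e_1-e_2),\qquad z'=\operatorname{mix}(f,e_1+e_2;(f_1,g_2),e_1-e_2).$$

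Then $z_1=(f_1+g_1)/2$ and $z_2'=(f_2+g_2)/2$, so $\operatorname{mix}(z,e_1;z',e_2)=(f+g)/2$.

Seven averagings compute one entry of $W_1$ applied to the $m$ values at a site, and sixteen layers compute $W$. While computing entry $l$, use the primary node of index $l$ in steps 1 and 2. Finally, for each row of (5), add a *closing edge* between the primary node and the output node that occur in that row. This completes the model network, whose rigidity operator we denote by $R_{\rm mod}$.

Since $W_1$ is an average of permutations, each node serves as an input a bounded number of times. So the degrees and the depth of the vertex additions are bounded, and each site carries at most $M_0m$ nodes for an absolute constant $M_0$.

**Lemma 4.** *Every finite edge set of the model network is independent, and $\|u\|_*\le C\|R_{\rm mod}u\|$ for finitely supported $u$.*

**Proof.** Let $(a,b)$ be the primary values of $u$. Write $u=u'+u''$, where $u'$ is the unique extension of $(a,b)$ on which all non-closing rows vanish. Both parts have finite support.

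The field $u''$ vanishes on the primary nodes, and its non-closing rows equal those of $u$. Solving for the auxiliary nodes in order gives $\|u''\|_*=\|u''\|_{\ell^2}\le C\|R_{\rm mod}u\|$, because depth and degrees are bounded and only finitely many edge vectors occur.

Each value of $u'$ is a combination of boundedly many nearby primary values. The matrix coefficients are bounded, and they sum to the identity because translations annihilate every row. Each primary value is used a bounded number of times, so $\|u'\|_*\le C\|(a,b)\|_*$. On $u'$ the closing rows equal $R_W(a,b)$. Therefore

$$\|R_W(a,b)\|\le\|R_{\rm mod}u\|+C\|u''\|_{\ell^2},$$

and Lemma 3 gives the inequality.

Now pair a finitely supported self-stress with all fields of the form $u'$. Its closing part lies in $\ker R_W^\top$, so it is zero. Equilibrium at the auxiliary nodes, taken in reverse order, shows that the rest is zero. □

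### 3.4 The Second Stage: Transfer to the Given Positions

**Proof of Theorem 1.** Put $\Delta$ fictitious nodes in each cell outside $Q$. Fix an integer $t$ with $t^2\ge4M_0$, and let $s\ge t$ be an integer to be chosen. For $x\in\mathbb Z^2$, the square $sx+[0,t)^2$ contains at least $M_0m$ nodes. Assign the model nodes of site $x$ to distinct nodes in this square.

The actual row of a model edge $ij$ differs from $s$ times its model row by at most $2\sqrt2\,t|u_i-u_j|$. By chaining, the sum of $|u_i-u_j|^2$ over the model edges is at most $C\|u\|_*^2$. By Lemma 4, the actual rows therefore have norm at least $(cs-Ct)\|u\|_*$, with $c,C$ absolute. Fix $s$, an absolute constant, so that $cs-Ct\ge1$ and $t/s$ is small.

For each unassigned node $i$, put $x_i=p_i/s$. Join $i$ to one primary node of site $[x_i]+(8,0)$ and one of site $[x_i]+(0,8)$. Spread these edges evenly over the $m$ copies, so that each primary node receives at most $C$ of them. With $\eta=x_i-[x_i]\in[0,2)^2$, the two edge vectors divided by $s$ have determinant

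$$64-8\eta_1-8\eta_2+O(t/s)\ge16 .$$

Hence $|u_i-\bar a([x_i])|$ is at most a constant times the sum of the absolute values of the two new rows and of $|u_j-\bar a([x_i])|$ over the two new neighbors $j$. Sum the squares over $i$. With (6) now extended over all nodes, $\|u\|_*^2$ is at most $C$ times the Gramian of the infinite network, for every finitely supported $u$. All edges have length at most $10s$, and we require $r_0\ge10s$.

Let $\mathcal E_0$ consist of the edges with both ends in $\mathcal V$. Extend $u\in U_{\partial\mathcal V}$ by zero. If an edge has a fictitious end, $u$ vanishes at both of its ends. Chaining thus gives

$$D(u)\le C\|u\|_*^2\le CX_{\mathcal E_0}(u).$$

The set $\mathcal E_0$ is independent, by Lemma 4 and because vertex additions preserve independence. To complete it, list the nodes along a path that snakes through the cells, and join each node to its two predecessors. This gives a minimally rigid graph in $\mathcal E_r$ of maximum degree four. By matroid augmentation, some of its edges extend $\mathcal E_0$ to a minimally rigid graph $\mathcal E$, and (4) is preserved.

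Only the part of the model within bounded distance of $Q$ is needed, so the construction takes polynomial time. The remaining claims follow from (3), (4) and Lemma 1. □

### 3.5 Spectral Criteria

The next result compares $\mathcal E$ with competitors of arbitrary degrees.

**Corollary 1.** *In Theorem 1, let $L\ge8r$ and $\mathcal A=\partial\mathcal V$, and let $X$ be the $N\times N$ reduced Gramian of $\mathcal E$. Let $X'$ be the reduced Gramian, assumed nonsingular, of any $\mathcal E'\subseteq\mathcal E_r$ with $\kappa$ edges. Then*

$$f(X')\le C\,\frac\kappa n\,f(X)$$

*for each of the criteria $f(Y)=1/\operatorname{trace}(Y^{-1})$, $\lambda_{\min}(Y)$, $(\det Y)^{1/N}$ and $\operatorname{trace}Y$. Moreover, $\lambda_{\min}(X)$ has order $L^{-2}$, and $\operatorname{trace}(X^{-1})/n$ has order $1+(\log L)/\Delta$.*

**Proof.** List eigenvalues in increasing order and put $\nu_j=\min(1,j/L^2)$. Both $N$ and $n$ have order $\Delta L^2$.

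The $j$th Dirichlet eigenvalue of the grid Laplacian on the cells, acting on $\mathbb R^2$-valued functions, is at least $cj/L^2$. Require $\bar u$ to be orthogonal to the first $j-1$ eigenvectors, or to vanish if there are fewer than $j$. Since

$$\|u\|^2\le\sum_i|u_i-\bar u_{z(i)}|^2+\beta\Delta\sum_z|\bar u_z|^2,$$

(2), (4) and the min-max principle give $\lambda_j(X)\ge c\nu_j$.

We claim that $\lambda_j(X')\le C(\kappa/n)\nu_j$ for $j\le N/2$. Fix a small constant $c_1$. If $j\ge c_1L^2$, the claim follows from $\operatorname{trace}X'\le2r^2\kappa$.

Otherwise, place $2j$ squares of side $\tau\ge\max(4,cL/\sqrt j)$ in $[L/4,3L/4]^2$, at mutual distances greater than $r$. On each, take a tent function of height one times $e_1$. These fields are orthogonal for both the inner product and $X'$, and have squared norms at least $c\Delta\tau^2$. At least $j$ of the squares contain ends of at most $\kappa/j$ edges. The corresponding Rayleigh quotients are at most $C\kappa/(j\Delta\tau^4)\le C(\kappa/n)j/L^2$, which proves the claim.

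The lower half of the spectrum determines $\lambda_{\min}$, and it determines the trace of the inverse up to a factor two. On the upper half, $\nu_j\ge c$, while the arithmetic and geometric means of the $\lambda_j(X')$ are at most $C\kappa/n$. This proves all four comparisons. Taking $\mathcal E'=\mathcal E$ gives the stated orders. □

## 4 Limits in Space and Without Anchors

In this section, constants may also depend on $K$.

**Theorem 2.** *Let $d\ge3$ and let Assumption 1 hold. For every $K$ there is $\epsilon>0$, independent of $L$ and $\Delta$, such that every weighted network that is $K$-efficient for an anchor set $\mathcal A\supseteq\partial\mathcal V$ satisfies*

$$|\mathcal E|+(d+1)|\mathcal A|\ge dn+\epsilon L^d .$$

Efficiency is preserved when anchors are added, so any anchor set can be enlarged to contain $\partial\mathcal V$. For bounded $\Delta$, it follows that $(d+o(1))n$ edges and $o(n)$ anchors force $K\to\infty$. The linear order of the surplus is sharp: by [2], $(d+\delta)n$ weighted edges suffice for large $n$, with $K$ depending only on $d$ and $\delta$.

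**Theorem 3.** *Let $d\ge2$ and let Assumption 1 hold. For every $K$ there is $L_0$, independent of $\Delta$, such that for $L\ge L_0$ no weighted minimally rigid network is $K$-efficient for $\mathcal A=\emptyset$.*

Both theorems are proved by contradiction. From a sequence of counterexamples we extract a continuum elasticity tensor with incompatible properties.

### 4.1 Reduction to a Cube With Almost No Self-Stress

We suppress the index of the sequence and pass to subsequences freely. In each counterexample we will choose an anchor-free cube $B$ made of cells, of side $1/h\to\infty$. Keep only the nodes in $B$ and the edges with both ends in $B$. Rescale $B$ to the unit cube, with interior $\Omega=(0,1)^d$, and let $x_i$ be the rescaled positions.

For fields and for functions on edges, let $\|\cdot\|^2$ be $h^d/\Delta$ times the sum of squares, with the corresponding inner product. Orient each edge $e=ij$ and put

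$$a_e=\sqrt{w_e}\,(p_i-p_j),\qquad(Ru)_e=h^{-1}\langle a_e,u_i-u_j\rangle,$$

$$D_B(u)=\frac{h^{d-2}}{\Delta^2}\sum_{ij\in\mathcal E_r,\ p_i,p_j\in B}|u_i-u_j|^2 .$$

**Lemma 5.** *If Theorem 2 or Theorem 3 fails, there is a sequence of such cubes with the following properties.*

1. *$\sum_{e\ni i}|a_e|^2\le C$ for every node $i$.*
2. *$D_B(u)\le C\|Ru\|^2$ whenever $u$ vanishes within distance $r$ of $\partial B$.*
3. *For every edge function $f$ there is a field $v$ with $\|Rv-f\|\le o(1)\|f\|$ and $D_B(v)\le C\|f\|^2$.*

*If Theorem 3 fails, then in addition:*

4. *For every $u$ there is a rigid motion $\rho$ with $D_B(u-\rho)\le C\|Ru\|^2$.*

**Proof.** In any anchor-free cube, property 1 follows from the upper bound in (1), applied to fields supported on one node. Property 2 follows from the lower bound and Lemma 1, after extending $u$ by zero.

Suppose that Theorem 3 fails, and take $B=Q$. Property 4 follows from (1) and Lemma 1. The kernel of $R$ then consists of the rigid motions, so $R$ is onto by the edge count. Solving $Rv=f$ and subtracting a rigid motion gives property 3.

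Suppose that Theorem 2 fails. The weighted rigidity matrix of the whole network is injective on $U_{\mathcal A}$. Let $\Pi$ project orthogonally onto the complement of the image of $U_{\mathcal A}$. Its trace is $Z=|\mathcal E|-d(n-|\mathcal A|)$, and by hypothesis $(Z+|\mathcal A|)/L^d\to0$.

Choose integers $1/h\to\infty$ so slowly that $(Z+|\mathcal A|)/(hL)^d\to0$. Among $\lfloor hL\rfloor^d$ disjoint cubes of side $1/h$, some cube $B$ satisfies

$$\#\{\text{anchors in }B\}+\sum_{e\subset B}\Pi_{ee}=o(1).$$

So $B$ is eventually anchor-free, and $\|\Pi f\|\le o(1)\|f\|$ for every $f$ supported on its edges. Now $f-\Pi f$ is the image of some $v\in U_{\mathcal A}$ under the rescaled rigidity matrix, and has norm at most $\|f\|$. By (1) and Lemma 1, the restriction of $v$ to $B$ satisfies property 3. □

### 4.2 The Limiting Elasticity Tensor

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. For a symmetric operator $g$ on $\mathbb S$, write $g(M,M')=\langle gM,M'\rangle$. We let $g$ act on an arbitrary matrix through its symmetric part.

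**Proposition 1.** *Given properties 1–3, there is a bounded measurable field $g(x)$ of positive semidefinite operators on $\mathbb S$ such that, for almost every $x\in\Omega$:*

*(i) $g(a\theta^\top,a\theta^\top)\ge c|a|^2|\theta|^2$ for all $a,\theta\in\mathbb R^d$;*

*(ii) $\operatorname{rank}g\le d$.*

*Given property 4 as well:*

*(iii) $\int_\Omega|\operatorname{sym}\nabla w|^2\le C\int_\Omega g(\nabla w,\nabla w)$ for all $w\in H^1(\Omega;\mathbb R^d)$.*

The proof adapts the oscillating test functions of Murat and Tartar [20]. The networks need not resist every strain, so we build the test functions from spectral projections.

**Proof.** *Step 1: Convergence of fields.* For $w\in L^2(\Omega;\mathbb R^d)$, let $w^h$ give each node the mean of $w$ over its rescaled cell, so that $\|w^h\|\le\sqrt\beta\|w\|_{L^2}$. Write $u\to w$ if $\|u-w^h\|\to0$. We identify a smooth function on $\bar\Omega$ with its samples at the $x_i$, which converge to it.

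We use the following compactness fact. If $D_B(u)$ is bounded, then after subtracting constants a subsequence satisfies

$$u\to w\in H^1(\Omega;\mathbb R^d),\qquad\int|\nabla w|^2\le C\limsup D_B(u). \tag{7}$$

Indeed, by (2) the field $u$ is within $O(h)$ of its cell means, and their difference quotients have squared $L^2$ norm at most $D_B(u)$. The Poincaré and Rellich theorems apply to their multilinear interpolants.

A scalar function $\phi$ multiplies an edge function by its value at the first end of each edge. For smooth $\phi$ and $e=ij$,

$$(R(\phi v)-\phi Rv)_e=h^{-1}(\phi(x_i)-\phi(x_j))\langle a_e,v_j\rangle .$$

By property 1, therefore,

$$\|R(\phi v)-\phi Rv\|\le C_\phi\|v\| . \tag{8}$$

Fix an orthonormal basis $M_\alpha$ of $\mathbb S$, and put $f_\alpha(e)=\langle a_e,M_\alpha(p_i-p_j)\rangle$. For a smooth matrix field $\Phi$ with symmetric part $\sum\phi_\alpha M_\alpha$, put $f_\Phi=\sum\phi_\alpha f_\alpha$. Property 1 and Taylor's formula give, for continuous $\phi$ and smooth $w$,

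$$\limsup\|\phi f_\alpha\|\le C\|\phi\|_{L^2},\qquad\|Rw-f_{\nabla w}\|\to0 . \tag{9}$$

The skew part of $\nabla w$ drops out because $a_e$ is parallel to $p_i-p_j$.

*Step 2: Test stresses.* Let $P_T$ project onto the eigenspaces of $RR^\top$ with eigenvalues at most $T^2$. Along a subsequence, $\sum_\alpha\|P_Tf_\alpha\|^2\to\omega(T)$ for every integer $T\ge1$. The function $\omega$ is nondecreasing and bounded. Choose $T_h\to\infty$ so slowly that $\sum_\alpha\|P_{T_h}f_\alpha\|^2\to\omega(\infty)$.

Put $\sigma_\alpha=P_{T_h}f_\alpha$ and $\sigma_\Phi=\sum\phi_\alpha\sigma_\alpha$. The singular value decomposition gives fields $\chi_\alpha$ with

$$f_\alpha=\sigma_\alpha+R\chi_\alpha,\qquad\|\chi_\alpha\|\le C/T_h\to0,\qquad\|\sigma_\alpha\|+\|R\chi_\alpha\|\le C. \tag{10}$$

For fixed $T$, we have $\|R^\top P_Tf_\alpha\|\le CT$ and $\limsup\|\sigma_\alpha-P_Tf_\alpha\|\le\eta(T)$, where $\eta(T)^2=\omega(\infty)-\omega(T)$ tends to zero as $T\to\infty$. Move $\phi_\alpha$ inside $R$ by (8), and split $\sigma_\alpha$ into $P_Tf_\alpha$ and the remainder. For every sequence $v$ and every $T$, this yields

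$$\limsup|\langle\sigma_\Phi,Rv\rangle|\le C_\Phi\big(T\limsup\|v\|+\eta(T)\limsup\|Rv\|\big). \tag{11}$$

*Step 3: The tensor.* The functionals $\phi\mapsto\langle\phi\sigma_\alpha,f_\gamma\rangle$ are uniformly bounded on $C(\bar\Omega)$, so they converge along a subsequence. By (9), the limits have the form $\int\phi g_{\alpha\gamma}$ with $g_{\alpha\gamma}\in L^2$. By (10) and (11) with $v=\chi_\gamma$, replacing $f_\gamma$ by $\sigma_\gamma$ does not change the limit for smooth $\phi$. Thus, for smooth $\Phi$ and $\Psi$,

$$\lim\langle\sigma_\Phi,\sigma_\Psi\rangle=\lim\langle\sigma_\Phi,f_\Psi\rangle=\int g(\Phi,\Psi). \tag{12}$$

So $g$ is symmetric and positive semidefinite. It is bounded, because (9), (12) and the Cauchy–Schwarz inequality give

$$\int\phi^2g_{\alpha\alpha}\le C\Big(\int\phi^2g_{\alpha\alpha}\Big)^{1/2}\|\phi\|_{L^2}.$$

*Step 4: Proof of (i) and (iii).* For smooth $w$ with $\operatorname{sym}\nabla w=\sum\phi_\alpha M_\alpha$, set $u=w-\sum\phi_\alpha\chi_\alpha$. By (8)–(10), $u\to w$ and $\|Ru-\sigma_{\nabla w}\|\to0$. Hence $\|Ru\|^2\to\int g(\nabla w,\nabla w)$.

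If $w$ has compact support in $\Omega$, property 2 and (7) give

$$\int|\nabla w|^2\le C\int g(\nabla w,\nabla w).$$

Insert $w=t^{-1}\phi(x)\sin(t\,\theta\cdot x)\,a$ and let $t\to\infty$. Since $\phi$ is arbitrary, (i) follows, first for a countable dense set of pairs $(a,\theta)$ and then for all pairs.

For general smooth $w$, property 4 and (7) give rigid motions $\rho$ with $u-\rho\to w'$ and $\int|\nabla w'|^2\le C\int g(\nabla w,\nabla w)$. The function $w-w'$ is a limit of rigid motions, so it is a rigid motion. This proves (iii) for smooth $w$, and density gives the general case.

*Step 5: Every stress in the range of $g$ comes from a displacement.* Let $\Phi$ be smooth with compact support. Apply property 3 to $f=\sigma_\Phi$. By (7) and (12), along a subsequence we obtain $v\to w$ with $\|Rv-\sigma_\Phi\|\to0$ and $\|\nabla w\|_{L^2}\le C\|\Phi\|_{L^2}$.

We claim that $\langle\sigma_\Psi,Rv\rangle\to\int g(\Psi,\nabla w)$ for every smooth $\Psi$. Take a smooth $w'$ within $\delta\le1$ of $w$ in $H^1$. By (9) and (12), $\langle\sigma_\Psi,Rw'\rangle\to\int g(\Psi,\nabla w')$. Moreover, $\limsup\|v-w'\|\le C\delta$, and $\limsup\|R(v-w')\|$ is bounded independently of $\delta$. Apply (11) to $v-w'$, let $\delta\to0$, and then let $T\to\infty$. This proves the claim.

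The same pairing tends to $\int g(\Psi,\Phi)$ by (12). So for every such $\Phi$ there is $w$ with

$$g(\nabla w-\Phi)=0\ \text{ a.e.},\qquad\|\nabla w\|_{L^2}\le C\|\Phi\|_{L^2}. \tag{13}$$

*Step 6: Proof of (ii).* Let $x_0$ be a Lebesgue point of $g$, and put $g_0=g(x_0)$. Fix a nonzero $\phi\in C_c^\infty(\mathbb R^d)$. For small $t$, let $w_t$ solve (13) with $\Phi(x)=\phi((x-x_0)/t)M_\alpha$.

The fields $y\mapsto(\nabla w_t)(x_0+ty)$, extended by zero, are bounded in $L^2(\mathbb R^d)$. Let $\Gamma$ be a weak limit as $t\to0$. Its rows are curl-free, so $\hat\Gamma(\xi)=b(\xi)\xi^\top$ for some $b(\xi)\in\mathbb C^d$. Since $g(x_0+t\,\cdot)\to g_0$ in $L^2_{\rm loc}$, we also have $g_0(\Gamma-\phi M_\alpha)=0$. Therefore

$$\hat\phi(\xi)\,g_0M_\alpha=g_0\big(b(\xi)\xi^\top\big)\qquad\text{for a.e. }\xi .$$

Choose one $\xi$ with $\hat\phi(\xi)\ne0$ at which such an identity holds for every $\alpha$. The complexified range of $g_0$ lies in the image of the linear map $b\mapsto g_0(b\xi^\top)$ on $\mathbb C^d$. So its dimension is at most $d$. □

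### 4.3 The Obstructions

**Proof of Theorem 2, and of Theorem 3 for $d\ge3$.** Suppose that the statement fails. By Lemma 5 and Proposition 1, there is a point at which (i) and (ii) hold. Identify the range of $g$ at this point with a subspace of $\mathbb R^d$. Then

$$a\circ\theta=g(a\theta^\top)$$

is a bilinear product on $\mathbb R^d$. It is commutative because $g$ acts through symmetric parts, and it has no zero divisors by (i).

Hopf [15] showed that such a product exists only for $d\le2$. We recall his argument. The map $a\mapsto(a\circ a)/|a\circ a|$ is continuous from $\mathbb{RP}^{d-1}$ to $S^{d-1}$. It is injective, since $a\circ a=t^2\,b\circ b$ implies $(a-tb)\circ(a+tb)=0$. By invariance of domain and compactness, it is a homeomorphism. For $d\ge3$ the sphere is simply connected and the projective space is not, a contradiction. □

**Proof of Theorem 3 for $d=2$.** Suppose that the statement fails, so that (i)–(iii) hold. By (ii), $g(x)$ has a nonzero kernel in the three-dimensional space $\mathbb S$. The matrices $\operatorname{sym}(a\theta^\top)$ are exactly those with nonpositive determinant. By (i) and the boundedness of $g$, unit elements of the kernel stay at distance at least $c$ from this cone. The kernel is therefore a line, spanned by a uniformly positive definite matrix.

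Identify $\mathbb R^2$ with $\mathbb C$. The pair $(\operatorname{Re}\partial w,\bar\partial w)$ gives linear coordinates for $\operatorname{sym}\nabla w$, whose eigenvalues are $\operatorname{Re}\partial w\pm|\bar\partial w|$. Hence there is a measurable $\mu$ with $\|\mu\|_\infty<1$ such that

$$g\nabla w=0\iff\bar\partial w=\mu\operatorname{Re}\partial w .$$

Extend $\mu$ by zero outside $\Omega$. Let $w_0$ be smooth, compactly supported and equal to $z^2$ on $\Omega$. On functions with gradient in $L^2(\mathbb C)$, modulo constants, the Fourier transform shows that $\bar\partial$ is an isomorphism onto $L^2$ and that $\|\partial w\|_{L^2}=\|\bar\partial w\|_{L^2}$. The contraction principle therefore gives a solution of

$$\bar\partial w-\mu\operatorname{Re}\partial w=\bar\partial w_0\qquad\text{on }\mathbb C .$$

The right side vanishes on $\Omega$, so $g\nabla w=0$ there. By (iii), $\operatorname{Re}\partial w=0$ on $\Omega$. Then $\bar\partial w=\bar\partial w_0$ on all of $\mathbb C$, so $w-w_0$ is constant. But $\operatorname{Re}\partial w_0=2\operatorname{Re}z$ does not vanish on $\Omega$, a contradiction. □

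## 5 Conclusion

For evenly spread nodes with a sufficiently large constant range and an anchored perimeter, the need for redundant measurements depends on the dimension. In the plane, one minimally rigid network performs every linearized estimation task within a constant factor of any bounded-degree design. In higher dimensions, at bounded density, matching the full Gramian requires a linear surplus of edges or anchors. Without anchors, no large minimally rigid network matches it.

These results have limitations. The constants in Theorem 1, including $r_0$, are very large, and the theorem concerns local accuracy rather than global uniqueness of the positions. Theorems 2 and 3 give no rate for the growth of $K$. They concern the semidefinite order, and do not exclude a constant-factor design for a single scalar criterion. It remains open how fast $K$ must grow in $\mathbb R^3$, and whether a minimally rigid range-limited network there can have bounded mean squared error per node.

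## Appendix

**Proof of Lemma 1.** Let $s$ be a large integer depending only on $d$, and require $r_0\ge4s\sqrt d$. The grid $s\mathbb Z^d\cap[0,L-1]^d$ spans a cube $Q'$. Triangulate each grid cube into $d!$ simplices in the standard way. For each grid point $z$, choose a node $t(z)$ uniformly and independently from cell $z$.

Let $Y_1(u)$ be the sum of the squared rows of the pairs $t(z)t(z')$, over the edges $zz'$ of the triangulation. For each node $i$, fix a nearest simplex. Let $Y_2(u)$ be the sum of the squared rows of the pairs $i\,t(z)$, over all $i$ and all vertices $z$ of its simplex. All these pairs are within range. A given pair occurs in $Y_1$ with probability at most $\Delta^{-2}$, and its expected multiplicity in $Y_2$ is at most $2/\Delta$. So we can fix a choice with

$$\Delta Y_1(u)+Y_2(u)\le3X_{\mathcal E_r}(u)/\Delta .$$

For a field $v$, let $\tilde v$ be the piecewise linear function on $Q'$ with $\tilde v(z)=v_{t(z)}$. A symmetric matrix is determined by its quadratic form on the edges of a simplex, and $|p_{t(z)}-z|\le\sqrt d$. Hence

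$$\|\operatorname{sym}\nabla\tilde v\|_{L^2}\le CY_1(v)^{1/2}+(C_d/s)\|\nabla\tilde v\|_{L^2},$$

where $C_d$ does not depend on $s$.

For $\rho_i=Sp_i$ with $S$ skew, $\nabla\tilde\rho=S+O(|S|/s)$. For large $s$ we can therefore choose $S$ so that, with $v=u-\rho$, the mean of $\nabla\tilde v$ is symmetric. If $u\in U_{\partial\mathcal V}$, then $\tilde u$ vanishes on $\partial Q'$, and $S=0$ works. Korn's second inequality on a cube [21], whose constant is scale invariant, gives $\|\nabla\tilde v\|_{L^2}\le C_d\|\operatorname{sym}\nabla\tilde v\|_{L^2}$. Absorbing the error term for large $s$, we obtain $\|\nabla\tilde v\|_{L^2}^2\le CY_1(u)$.

Let $t_0(i),\dots,t_d(i)$ be the chosen nodes of the simplex of $i$. The vectors $p_i-p_{t_k(i)}$ span $\mathbb R^d$ uniformly, because their differences are close to the edges of that simplex. Therefore

$$\sum_i|v_i-v_{t_0(i)}|^2\le CY_2(u)+C\Delta\|\nabla\tilde v\|_{L^2}^2 .$$

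Chaining now gives $D(v)\le C(Y_2(u)+\Delta Y_1(u))$, as required. □
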